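# Optimal error scaling for memoryless linear-convex localization of randomly walking robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ robots perform independent reflected random walks in a square or a cube, at fixed density and fixed communication radius, among $M$ static beacons. Each robot integrates noisy odometry and, when it can, averages its location estimate with those of its neighbors. We determine how accurate such a scheme can be for large $N$, when the weights are memoryless and barycentric in conditional mean.

In the plane, with evenly spread beacons, the best steady-state mean-square error is $\Theta(1+\log^+(N/M))$. With exact ranges, the algorithm of Safavi and Khan attains this order if it gives priority to beacons and its self-weight is suitably tuned. Within this class, bounded planar error therefore requires a number of beacons proportional to $N$. In three dimensions, one beacon and an isotropic choice of weights give error $\Theta(1)$. With one beacon, these two schemes forget their initial errors on time scales $\Theta(N\log N)$ and $\Theta(N)$, respectively. Debiased weights attain the same orders under small, bounded, independent range noise of known law.

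## I. Introduction

A robot that relies on odometry alone accumulates error without bound. Cooperative localization counters this drift by passing information from a few beacons through the whole team. For a large team, the basic questions are how much error remains, how long the transient lasts, and how many beacons must be installed.

Barycentric coordinates make range-based localization linear. For static networks this idea is due to Khan, Kar and Moura [1], who treat noisy ranges in [2] by averaging repeated measurements of a fixed geometry. Safavi and Khan [3] carry it to mobile robots: a robot updates whenever it lies inside a simplex of neighbors. They prove that one beacon can suffice when there is no noise, assuming that beacon information spreads through the network often enough, in the sense of [4]. For noisy measurements they report bounded errors in simulations, and they leave the choice of the weights to future work. See [5] for a variant and [6] for a survey.

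Scaling laws are known in neighboring settings. On fixed lattices, the error grows logarithmically in two dimensions and stays bounded in three, both for estimation from relative positions [7] and for noisy consensus [8]. Ref. [9] gives exact formulas for fixed reversible averaging matrices, and [10] studies noisy consensus on Markov-switching graphs. Ref. [11] bounds the uncertainty of cooperative localization in terms of a given graph of relative position measurements.

The opportunistic algorithm presents three further difficulties:

1. Its matrices are not reversible. If a stochastic matrix $P$ reproduces distinct locations $x^j$ and has a positive invariant vector $\mu$, then $\sum_{i,j}\mu_iP^{ij}|x^j-x^i|^2=0$, so $P$ is the identity.
2. At low density, most robots cannot update at a given instant.
3. The network mixes slowly, so sparsely populated regions persist.

In this paper we obtain matching upper and lower bounds for the random motion used in the simulations of [3], with reflecting walls and any fixed density. For large $N$ and memoryless, conditionally barycentric weights, the results are as follows.

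| | Plane | Space |
|---|---|---|
| Best mean-square error, evenly spread beacons | $\Theta(1+\log^+(N/M))$ | $\Theta(1)$ |
| Attained by | the rule of [3], with beacon priority and a small gain | an isotropic rule |
| Time constant of that rule, one beacon | $\Theta(N\log N)$ | $\Theta(N)$ |
| Beacons needed for bounded error | $\Theta(N)$ | $1$ |

The rule of [3] is analyzed with exact ranges. For small range noise of known law, we replace its weights by debiased ones. To our knowledge, these are the first tight bounds for this family of algorithms under odometry noise.

The proof traces an estimate backward in time with a random token. The token moves with the robots and jumps between them, and *barycentric weights make its position a martingale away from the walls*, however irregular the network is. The error is then a count of collisions between two tokens.

Several ingredients are classical. The collision representation comes from harness and random average processes [12], [13]. Radial test functions go back to Lamperti [14], and the role of anisotropic covariances appears in [15]. Multiscale density estimates for independent walkers appear in [16]. Our isotropic weights are positive Laplace stencils [17], and unbiased estimation of polynomials is standard in measurement-error models [18]. We prove all the versions that we use.

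Sections II and III describe the model and the algorithms. Section IV finds the convergence rate, and Section V bounds the error under noise. Section VI proves the lower bound and the scaling laws. Sections VII and VIII contain remarks and conclusions.

## II. Preliminaries and problem formulation

### A. System model

Let $m\in\{2,3\}$ and $Q=[0,L]^m$. The region contains a set $\Omega$ of $N=\rho L^m$ robots and a set $\kappa$ of $M\ge1$ beacons. The density $\rho>0$ and the communication radius $r>0$ are fixed. Node $i$ has true location $\mathbf x_k^{i*}$, estimate $\mathbf x_k^i$, and error $\mathbf e_k^i=\mathbf x_k^i-\mathbf x_k^{i*}$. Beacons have zero error. We write $X_k$ for the true configuration, and $z_k^{ij}=\mathbf x_k^{j*}-\mathbf x_k^{i*}$.

Let $\Gamma$ be the group generated by the reflections in the faces of $Q$. Let $[x]$ be the point of $Q$ in the orbit of $x\in\mathbb R^m$. This folding map is 1-Lipschitz, so $|x-gy|\ge|x-y|$ for $x,y\in Q$ and $g\in\Gamma$. The cubes $gQ$ tile $\mathbb R^m$, so the number of $g$ with $|x-gy|\le5L$ is at most an absolute constant.

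Throughout,
$$
\Lambda(s)=\begin{cases}1+\log^+s,&m=2,\\ 1,&m=3.\end{cases}
$$

### B. Assumptions

**A0: Motion.** The robots start at independent uniform points of $Q$, and $\mathbf x_{k+1}^{i*}=[\mathbf x_k^{i*}+\xi_k^i]$. The steps $\xi_k^i$ are independent. Each has a uniform direction and an independent length, uniform on $[0,d_{\max}]$. We denote their covariance by $\nu\mathbf I_m$.

**A1: Beacons.** The beacons are static and at distance at least $r$ from the walls. Every point of $Q$ is within $\ell$ of a beacon, where $2\le\ell\le2L$.

**A2: Odometry.** Robot $i$ measures $\widehat{\mathbf x}_{k+1}^i=\mathbf x_{k+1}^{i*}-\mathbf x_k^{i*}+\mathbf n_k^i$. The noises are i.i.d. and centered, with $\mathbb E|\mathbf n_k^i|^2=\sigma^2$. They are independent of the motion, the weights and the initial estimates. The initial errors satisfy $|\mathbf e_0^i|\le E_0$.

These assumptions hold in all statements below. One can always take $\ell=2L$, and beacons on a regular grid allow $\ell^m\asymp N/M$.

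## III. Localization algorithm

Fix $\beta\in(0,1)$ and a gain $0<\gamma\le1-\beta$. All robots simultaneously apply
$$
\mathbf x_{k+1}^i=\mathbf x_k^i+\gamma\sum_{j\ne i}w_k^{ij}(\mathbf x_k^j-\mathbf x_k^i)+\widehat{\mathbf x}_{k+1}^i. \tag{1}
$$
A *rule* specifies the weights. We use the following conditions, for every configuration.

**B0: Local, convex and memoryless.** The row $(w_k^{ij})_j$ is a fixed function of $X_k$ and a private random variable, which may include range noise. These variables are independent over $(i,k)$, identically distributed in $k$, and independent of the motion. The weights are nonnegative, have sum at most one, and vanish when $|z_k^{ij}|>r$.

**B1: Barycentric in mean.** $\mathbb E\big[\sum_jw_k^{ij}z_k^{ij}\mid X_k\big]=0$.

**B2: Opportunistic.** There are $\eta>0$ and a pattern $z_1,\dots,z_n$, with $|z_l|\le r/2$, for which the following holds. Suppose that $j_1,\dots,j_n$ are distinct nodes other than $i$, that $j_2,\dots,j_n$ are robots, and that $|z_k^{ij_l}-z_l|\le\eta$ for all $l$. Then $\mathbb E[\sum_jw_k^{ij}\mid X_k]\ge\eta$. If $j_1$ is a beacon, then also $\mathbb E[\sum_{j\in\kappa}w_k^{ij}\mid X_k]\ge\eta$.

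*The rule of [3].* With exact ranges, a robot looks for $m+1$ neighbors whose simplex contains it in its interior. Any beacon among them must have barycentric coordinate at least a fixed $\alpha\in(0,1)$. The robot uses the barycentric coordinates of one such set, and zero weights if there is none. Its self-weight in an update is $1-\gamma$.

Suppose that sets containing a beacon are tested first, and that the order is otherwise any memoryless one. Then B0 and B1 hold. For B2, take a small simplex around the origin in which the coordinate of $z_1$ exceeds $\alpha$.

**Definition 1.** For a robot $i$ and a configuration $X_k$, let
$$
\Sigma=\nu\mathbf I_m+\gamma\,\mathbb E\Big[\sum_jw_k^{ij}z_k^{ij}(z_k^{ij})^{T}\,\Big|\,X_k\Big].
$$
The *anisotropy* $\theta$ is the least number such that all these matrices satisfy
$$
|\operatorname{tr}\Sigma-m\,u^T\Sigma u|\le\theta\,u^T\Sigma u\qquad\text{for all unit vectors }u. \tag{2}
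$$
A rule is *isotropic* if $\theta=0$.

The expectation in $\Sigma$ is positive semidefinite with trace at most $r^2$. Hence every rule has
$$
\theta\le2\gamma r^2/\nu. \tag{3}
$$
Isotropic rules are constructed in Section V-B. We set
$$
a=\max(1,m-\theta),\quad b=m+\theta,\quad v=2(r+d_{\max}),\quad H=\gamma^{-1}+\Lambda(\ell).
$$

Positive constants $c,C,C_1,\dots$, and the threshold in the phrase "for large $N$", depend only on $m,\rho,r,d_{\max},\beta$ and the data in B2. In particular, they are independent of $N,M,\ell,\gamma,\sigma$ and $k$.

## IV. Convergence analysis

### A. Backward tokens

Let $P_k$ be the stochastic matrix on $\Omega\cup\kappa$ whose robot rows have off-diagonal entries $\gamma w_k^{ij}$ and whose beacon rows are those of the identity. Its diagonal entries are at least $\beta$. By Eq. (1),
$$
\mathbf e_{k+1}=P_k\mathbf e_k+\mathbf n_k+\zeta_k,\qquad \zeta_k^i=\gamma\sum_jw_k^{ij}z_k^{ij},
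$$
with no noise at beacons. Put $\sigma_w^2=\sup\mathbb E[|\zeta_k^i|^2\mid X_k]$. Then $\sigma_w^2\le\gamma^2r^2$, and $\sigma_w=0$ for exactly barycentric weights.

If $\psi$ is the step density, a robot has transition density $\sum_{g\in\Gamma}\psi(gy-x)$, which is symmetric in $x$ and $y$. The motion is therefore stationary and reversible. Extend the motion and the weights to all integer times. The reversed configuration $Y_t=X_{k-1-t}$ again obeys A0.

A *token* is a sequence of nodes $I_t$, with $I_0=i$. Given the motion and the weights, it jumps at step $t$ according to row $I_t$ of $P_{k-1-t}$. Let $I_t'$ be a conditionally independent copy, and let $T,T'$ be the times at which the tokens reach $\kappa$.

The triple $(Y_t,I_t,I_t')$ is a homogeneous Markov chain whose law does not depend on $k$. In one step, fresh rows are drawn, the tokens jump, and then the robots move. Let $\mathcal F_t$ be its filtration, and define the collision count
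$$
U_k=\sum_{t=0}^{k-1}\mathbb P(I_t=I_t'\in\Omega).
$$

**Lemma 1.** *Under B0–B1,*
$$
\sigma^2U_k\le\mathbb E|\mathbf e_k^i|^2\le2(\sigma^2+\sigma_w^2)U_k+2E_0^2\,\mathbb P(T>k).
$$

*Proof.* Let $\Pi_t=P_{k-1}\cdots P_{k-t}$, with $\Pi_0$ the identity. Then
$$
\mathbf e_k^i=\sum_{j\in\Omega}\Pi_k^{ij}\mathbf e_0^j+\sum_{t<k}\sum_{j\in\Omega}\Pi_t^{ij}\big(\mathbf n_{k-1-t}^j+\zeta_{k-1-t}^j\big). \tag{4}
$$
The first sum has second moment at most $E_0^2\,\mathbb E\sum_{j\in\Omega}\Pi_k^{ij}=E_0^2\,\mathbb P(T>k)$.

Condition on the motion and on the weights after time $k-1-t$. Then $\Pi_0,\dots,\Pi_t$ are known, and the $\zeta_{k-1-t}^j$ are independent and centered. Together with A2, this shows that all noise terms in Eq. (4) are orthogonal. The odometry terms are also orthogonal to the first sum. Both bounds now follow from $\mathbb E\sum_{j\in\Omega}(\Pi_t^{ij})^2=\mathbb P(I_t=I_t'\in\Omega)$. ∎

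If all robots start with the same deterministic error $\mathbf e$, Eq. (4) gives $\mathbb E\mathbf e_k^i=\mathbb P(T>k)\mathbf e$. We therefore call $\mathbb ET=\sum_{k\ge0}\mathbb P(T>k)$ the *time constant*.

Let $Z_t=Y_t^{I_t}$ be the position of the token, and define $Z_t'$ likewise. At time $T$ only, we let the token take a fictitious independent robot step after landing on the beacon. Then, for every $t<T$,
$$
Z_{t+1}=[Z_t+\Delta_t],
$$
where $\Delta_t$ is the jump plus an independent step. By B1, given $\mathcal F_t$, the vector $\Delta_t$ is centered and has the covariance in Definition 1. Also $|\Delta_t|\le v/2$.

Call a random vector $W$ *regular* if it is centered, $|W|\le v$, and its covariance $\Sigma\succeq\nu\mathbf I_m$ satisfies Eq. (2). Thus $\Delta_t$ is conditionally regular. If $|Z_t-Z_t'|>2r$, the tokens use different rows and land on different nodes, so their increments are conditionally independent. In that case $\Delta_t-O\Delta_t'$ is conditionally regular for every orthogonal matrix $O$.

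Write $D_Wf(y)=\mathbb Ef(|y+W|)-f(|y|)$. For regular $W$, $s=|y|>0$ and $u=y/s$, Taylor's formula gives
$$
D_Wf(y)=\frac{u^T\Sigma u}{2}\Big(f''(s)+\frac{d-1}{s}f'(s)\Big)+\mathcal R,\qquad d=\frac{\operatorname{tr}\Sigma}{u^T\Sigma u}\in[a,b]. \tag{5}
$$
Here $|\mathcal R|$ is at most $C$ times the largest third derivative of $x\mapsto f(|x|)$ on $|x-y|\le v$.

### B. Occupation estimates

In the rest of this section and in Section V-A, B0–B2 hold. We treat two cases together:

- *Beacon case:* $\tau=T$, and $\delta_t$ is the distance from $Z_t$ to the nearest beacon.
- *Pair case:* $\tau=\min(T,T')$, and $\delta_t=|Z_t-Z_t'|$.

In both cases $\delta_t$ changes by at most $v$ per step. For a finite horizon $k$, put
$$
V(R)=\sum_{0\le t<k}\mathbb P(t<\tau,\ \delta_t\le R).
$$

The Appendix fixes a mixing time $t_*\le CL^2$. We start the filtration at time $-t_*$ and allow two starts. In the *stationary start*, the robots are in equilibrium and the tokens are held on robot $i$ until time $0$. This is the setting of Lemma 1. In an *arbitrary start*, the Markov chain runs from any state at time $-t_*$. The lemmas of this subsection hold for both.

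**Lemma 2.** *There is a constant $R_0\ge2r$ such that, in both cases and for all $R\ge R_0$,*
$$
V(R)\le CR^b\big(\Lambda(R)+V(R_0)\big).
$$

*Proof.* Let
$$
f(s)=\int_{\max(s,1)}^\infty x^{1-b}\Big(x^{-1/2}+\frac R{R+x}\Big)dx.
$$
This function is nonincreasing and 2-Lipschitz. Since $b\ge m$, we have $0\le f\le C\Lambda(R)$. For $s>1$ and $d\le b$,
$$
f''+\frac{d-1}sf'\ \ge\ f''+\frac{b-1}sf'\ =\ \tfrac12s^{-b-1/2}+\frac{Rs^{1-b}}{(R+s)^2}.
$$
For large $s$, the remainder in Eq. (5) is $O(s^{-b-1})$ uniformly in $R$. The term $\frac12s^{-b-1/2}$ dominates it when $s$ exceeds a constant $R_0$. Hence $D_Wf(y)\ge cR^{-b}\mathbf 1\{|y|\le R\}$ for regular $W$ and $|y|>R_0$.

In the beacon case, let $y$ be $Z_t$ minus its nearest beacon, and let $W=\Delta_t$. In the pair case, let $y=Z_t-Z_t'$ and $W=\Delta_t-\Delta_t'$. Folding does not increase distances, so $\delta_{t+1}\le|y+W|$. For $t<\tau$, we obtain
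$$
\mathbb E[f(\delta_{t+1})-f(\delta_t)\mid\mathcal F_t]\ge cR^{-b}\mathbf 1\{\delta_t\le R\}-C\mathbf 1\{\delta_t\le R_0\}.
$$
Sum over $0\le t<\min(\tau,k)$ and take expectations. ∎

The next test function has drift of the opposite sign, apart from a small error caused by a cutoff.

**Lemma 3.** *There is a constant $R_1\ge\max(1,2v)$ with the following property. For $R\ge R_1$ and $\lambda\ge2R$, there is a nonincreasing function $f\ge0$, vanishing on $[2\lambda,\infty)$, such that:*

1. *the function $y\mapsto f(|y|)$ is smooth, with Hessian bounded by $C$;*
2. *$f(0)\le CR^a\lambda^\theta\Lambda(\lambda)$ and $f(d_{\max})\ge c\Lambda(\lambda)$;*
3. *$D_Wf(y)\le-c\mathbf 1\{|y|\le R\}+C(R/\lambda)^a$ for all $y$ and all regular $W$.*

*The constants do not depend on $R$ or $\lambda$.*

*Proof.* Write $\langle q\rangle=(1+q^2)^{1/2}$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Set
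$$
h(q)=\langle q\rangle^{-a}\big(2-\langle q\rangle^{-1/2}\big),\qquad f(s)=\int_s^\infty x\,h(x/R)\,\chi(x/\lambda)\,dx.
$$
Differentiation bounds the Hessian of $f(|y|)$ by $C\langle|y|/R\rangle^{-a}$. This proves part 1, and it proves part 3 when $|y|>\lambda-v$. Part 2 follows from $\langle x\rangle^{-m}\le h(x/R)\le2R^a\langle x\rangle^{\theta-m}$.

For $s\le\lambda$, $q=s/R$ and $d\ge a$,
$$
-\Big(f''+\frac{d-1}sf'\Big)=dh(q)+qh'(q)\ge\frac{ah(q)}{\langle q\rangle^{2}}+\frac{q^2}{2}\langle q\rangle^{-a-5/2}\ge\frac12\langle q\rangle^{-a-1/2}.
$$
For $s\le\lambda-v$, the remainder in Eq. (5) is at most $CR^{-1}\langle q\rangle^{-a-1}$. If $R_1$ is large, then $D_Wf(y)\le-c\langle q\rangle^{-a-1/2}$ in this range, including $y=0$ by continuity. This completes part 3. ∎

These estimates do not guarantee that a token has neighbors to jump to. For $1\le D\le L$, partition $Q$ into congruent cubic cells with side in $[D,2D]$. Call time $t$ *sparse* if the cell of $Z_t$ contains at most $n$ robots of $Y_t$, where $n$ is as in B2.

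**Lemma 4.** *For every $\varepsilon>0$ there is $D$, depending only on $\varepsilon$ and the fixed parameters, such that, in both cases and for $L\ge D$,*
$$
\sum_{0\le t<k}\mathbb P(t<\tau,\ \delta_t\le R_0,\ t\text{ is sparse})\le\varepsilon\big(1+V(R_0)\big).
$$

This is not an equilibrium calculation, because the token's position is correlated with the robots around it. The proof is in the Appendix.

In the pair case, a step $t<\tau$ is a *split* if $I_t=I_t'$ and $I_{t+1}\ne I_{t+1}'$. It is a *merge* if $I_t\ne I_t'$ and $I_{t+1}=I_{t+1}'$.

**Lemma 5.** *For fixed $D$ there are $K\in\mathbb N$ and $p>0$ such that the following holds for large $N$, whenever $0\le t<\tau$ is not sparse.*

1. *In the beacon case, $\delta_t\le R_0$ implies $\mathbb P(T=t+K+1\mid\mathcal F_t)\ge p\gamma$.*
2. *In the pair case, $I_t=I_t'$ implies $\mathbb P(\text{step }t+K\text{ is a split}\mid\mathcal F_t)\ge p\gamma$.*

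*Proof.* The cell contains the robot carrying the token and at least $n$ other robots. We assign target locations to some of them.

In part 1, let $\mathbf u$ be the nearest beacon. The carrier has target $\mathbf u-z_1$, and $n-1$ others have targets $\mathbf u-z_1+z_l$, $l\ge2$. These points lie in $Q$ by A1. In part 2, choose a point $x$ within $\sqrt m\,r$ of the carrier and at least $r$ from the walls. The carrier has target $x$, and $n$ others have targets $x+z_l$.

Each chosen robot is at bounded distance from its target. Divide the segment to the target into $K$ equal pieces of length at most $d_{\max}/2$. Require the robot to stay, at successive steps, within $\min(\eta/2,d_{\max}/4)$ of successive division points. The transition density is at least $c$ between points of $Q$ at distance at most $d_{\max}$. Hence all these requirements hold with probability bounded below.

Given the motion, the tokens stay on their carrier for these $K$ steps with probability at least $\beta^{2K}$. The pattern of B2 is then present. The next step is an absorption with probability at least $\gamma\eta$ in part 1, and a split with probability at least $\beta\gamma\eta$ in part 2. ∎

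### C. Convergence rate

**Theorem 1.** *Under B0–B2 and for large $N$,*
$$
\mathbb ET\le C\ell^{m+\theta}H,\qquad \mathbb P(T>k)\le2\exp\Big(-\frac{ck}{L^2+\ell^{m+\theta}H}\Big).
$$
*If $M=1$, then also $\mathbb ET\ge cL^{m-\theta}\big(\gamma^{-1}+\Lambda(L)\big)$.*

*Proof.* Consider the beacon case, with $\varepsilon=1/2$ in Lemma 4. The events $\{T=t+K+1\}$ are disjoint, so Lemmas 4 and 5 give
$$
V(R_0)\le\frac1{p\gamma}+\frac12\big(1+V(R_0)\big).
$$
Thus $V(R_0)\le C/\gamma$. Since $\delta_t\le\ell$ always, we apply Lemma 2 with $R=\max(\ell,R_0)$ and let the horizon grow. This gives $\mathbb E\max(T,0)\le C\ell^bH$ for either start.

For the stationary start, this is the first claim. For an arbitrary start, Markov's inequality shows that the token is absorbed within $t_*+\lceil2C\ell^bH\rceil$ steps with probability at least $1/2$. The Markov property gives the second claim.

Now let $\mathbf u$ be the only beacon. Take $f$ from Lemma 3 with $R=R_1$ and $\lambda=L/10$, and put $F(x)=\sum_{g\in\Gamma}f(|x-g\mathbf u|)$. Then $F([x])=F(x)$, and only boundedly many terms contribute to each step. The drift of $F(Z_t)$ before $T$ is therefore at most $-c\mathbf 1\{\delta_t\le r\}+CL^{-a}$.

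With probability at least $1/2$, we have $|Z_0-\mathbf u|\ge L/5$ and hence $F(Z_0)=0$. Condition on this event. At absorption, $F(Z_T)\ge f(d_{\max})\ge c\Lambda(L)$. A step can end in absorption only if $\delta_t\le r$, and then with probability at most $\gamma$. The expected number of steps with $\delta_t\le r$ is thus at least $1/\gamma$. Summing the drift up to $T$ gives
$$
c\Lambda(L)+c/\gamma\le CL^{-a}\,\mathbb E\big[T\,\big|\,|Z_0-\mathbf u|\ge L/5\big].
$$
The last claim follows because $a\ge m-\theta$. ∎

## V. Localization under imperfect measurements

### A. Steady-state error

We now work in the pair case, with the stationary start. Write $V(2r)=U_k+V_{\ne}$. Thus $V_{\ne}$ counts the times at which the tokens are on different robots within distance $2r$.

**Lemma 6.** *There are constants $C_1,C_2,C$ such that, for large $N$ and all $R_1\le R\le L$,*
$$
V(R)\le C_1V(2r)+CR^a\ell^{2\theta}H, \tag{6}
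$$
$$
V_{\ne}\le C_2\big(R+V(2R)/R\big). \tag{7}
$$

*Proof.* For $f\ge0$ supported in $[0,4L]$, define
$$
F(x,y)=\sum_{g\in\Gamma}f(|x-gy|).
$$
Folding either argument leaves $F$ unchanged. The drift of $F(Z_t,Z_t')$ is therefore $\sum_gD_{W_g}f(y_g)$, where
$$
y_g=Z_t-gZ_t',\qquad W_g=\Delta_t-O_g\Delta_t',
$$
and $O_g$ is the linear part of $g$. Only boundedly many terms are nonzero. Each $W_g$ is centered and bounded by $v$, and $|y_g|\ge\delta_t$, with equality for the identity element.

For Eq. (6), take $f$ from Lemma 3 with $\lambda=\max(\ell,2R)$. If $\delta_t>2r$, every $W_g$ is regular and part 3 of that lemma applies. If $\delta_t\le2r$, part 1 bounds each term by a constant. The drift is thus at most
$$
-c\mathbf 1\{\delta_t\le R\}+C\mathbf 1\{\delta_t\le2r\}+C(R/\lambda)^a.
$$
We also have $f(0)\le CR^a\ell^\theta\Lambda(\ell)$ when $\lambda=\ell$. In general, summing the drift up to $\min(\tau,k)$ gives
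$$
V(R)\le C_1V(2r)+Cf(0)+C(R/\ell)^a\,\mathbb ET. \tag{8}
$$
Theorem 1 and $b-a\le2\theta$ bound the last term by $CR^a\ell^{2\theta}H$. This proves Eq. (6) when $\ell\ge2R$. When $\ell<2R$, it follows directly from
$$
V(R)\le\mathbb ET\le C\ell^a\ell^{b-a}H\le CR^a\ell^{2\theta}H.
$$

For Eq. (7), take $f(s)=(R-s)_+^2/(2R)$, so that $0\le F\le CR$. The function $f(|y|)+|y|$ has gradient $y/\max(R,|y|)$, which is $1/R$-Lipschitz. For any centered $W$ with $|W|\le v$, it follows that
$$
D_Wf(y)\le\frac{v^2}{2R}-\big(\mathbb E|y+W|-|y|\big).
$$
The expression in parentheses is nonnegative by convexity, and $D_Wf(y)=0$ for $|y|>2R$.

Suppose that $I_t\ne I_t'$ and $\delta_t\le2r$, and consider the identity term. Let $u$ be a subgradient of the norm at $y$. The expression in parentheses is the mean of the nonnegative variable $|y+W|-|y|-u^TW$. With probability at least $\beta^2$ neither token jumps, and then $W$ is the difference of two independent steps $\xi,\xi'$. Hence
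$$
\mathbb E|y+W|-|y|\ge\beta^2\min_{|x|\le2r}\big(\mathbb E|x+\xi-\xi'|-|x|\big)\ge c.
$$
The minimum is positive by compactness and the strict form of Jensen's inequality.

The drift of $F$ is consequently at most
$$
-c\mathbf 1\{I_t\ne I_t',\ \delta_t\le2r\}+\frac CR\mathbf 1\{\delta_t\le2R\}.
$$
Summing proves Eq. (7). ∎

**Theorem 2.** *Under B0–B2 and for large $N$, every robot $i$ and every time $k$ satisfy*
$$
\mathbb E|\mathbf e_k^i|^2\le C(\sigma^2+\sigma_w^2)\,\ell^{2\theta}\Big(\frac1\gamma+\Lambda(\ell)\Big)+4E_0^2\exp\Big(-\frac{ck}{L^2+\ell^{m+\theta}H}\Big).
$$

*Proof.* By Lemma 1 and Theorem 1, it suffices to prove $U_k\le C\ell^{2\theta}H$. Apply Lemma 4 with $\varepsilon=1/(4C_1)$. This fixes $D$, and then $K$ and $p$ in Lemma 5.

A merge requires the tokens to be on different robots within $2r$, and at least one of them to jump. The expected number of merges before time $k$ is therefore at most $2\gamma V_{\ne}$. Any two splits are separated by a merge. Hence the expected number of splits before time $k+K$ is at most $K+1+2\gamma V_{\ne}$.

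Separate the collision times into those that are sparse and those that are not. Lemmas 4 and 5 give
$$
U_k\le\frac{K+1+2\gamma V_{\ne}}{p\gamma}+\varepsilon\big(1+V(R_0)\big).
$$
Thus $V(2r)\le C_3(\gamma^{-1}+V_{\ne})+\varepsilon V(R_0)$, with $C_3$ independent of $\gamma$.

Fix the constant $R=\max(R_0,R_1,4C_1C_2C_3)$. Apply Eq. (6) at radius $2R$, and then Eq. (7):
$$
V(2R)\le C_1C_3\Big(\frac1\gamma+C_2R\Big)+\frac14V(2R)+\frac14V(2R)+C\ell^{2\theta}H.
$$
Since $V(2R)\le k$ is finite, we conclude that $U_k\le V(2R)\le C\ell^{2\theta}H$. ∎

### B. Noisy ranges and isotropic weights

Substituting noisy ranges into the barycentric formula generally violates B1. The following construction restores it, and can also remove the anisotropy.

**Lemma 7.** *There is $\varepsilon_0>0$, depending only on $m$ and $r$, with the following property. Suppose that, at each time, each robot obtains two measurements of every distance of length at most $r$ among itself and its neighbors. Suppose that the errors are additive, are independent across measurements, robots and times, and have a known law supported in $[-\varepsilon_0,\varepsilon_0]$. Then these measurements suffice to implement:*

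1. *a rule satisfying B0–B2 that uses $m+1$ neighbors per update;*
2. *an isotropic rule satisfying B0–B2 that uses $m(m+3)/2$ neighbors per update.*

*Proof.* In part 1, let $\varphi(z)=z$ and $n=m+1$. In part 2, let
$$
\varphi(z)=\big(z,\ zz^T-|z|^2\mathbf I_m/m\big),\qquad n=m(m+3)/2.
$$
In either case $\varphi$ takes values in a Euclidean space of dimension $n-1$. We arrange that $\mathbb E[\sum_jw^{ij}\varphi(z^{ij})\mid X]=0$. This gives B1, and in part 2 it gives $\theta=0$.

*The pattern.* The coordinates of $\varphi$ are linearly independent polynomials with mean zero on the ball $|z|<r/4$. The origin is therefore interior to the convex hull of the image of this ball, and hence of finitely many image points. Perturb these points so that any $n-1$ of their images are linearly independent. Carathéodory's theorem then gives $z_1,\dots,z_n$ and strictly positive $c_1,\dots,c_n$ with $\sum_lc_l\varphi(z_l)=0$.

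*Polynomial weights.* For $n$ neighbors at relative positions $y_1,\dots,y_n$, let $\mathbf d$ list the mutual distances among them and the robot. Each inner product $g_{ll'}=y_l^Ty_{l'}$ is a polynomial in $\mathbf d$. So is the Gram matrix $G$ of the vectors $\varphi(y_l)$: its entries are $g_{ll'}$ in part 1, and $g_{ll'}+g_{ll'}^2-g_{ll}g_{l'l'}/m$ in part 2.

Put $q(\mathbf d)=\operatorname{adj}(G)\mathbf 1$. For true distances, $G$ is singular and $Gq=0$. Therefore
$$
\sum_lq_l(\mathbf d)\varphi(y_l)=0. \tag{9}
$$
At the pattern, $G$ has rank $n-1$ and $\operatorname{adj}(G)$ is a positive multiple of $(c_lc_{l'})$. Thus $q$ is positive there. Multiply $q$ by a constant so that its entries sum to $1/2$ at the pattern, and call the smallest of these entries $5\eta_0$.

*Debiasing.* On polynomials of degree at most $\deg q$, consider the operator $Sf(\mathbf d)=\mathbb Ef(\mathbf d+\text{noise})$. The operator $S-\mathrm{id}$ lowers degrees, so $S$ is invertible. The polynomial $\widehat q=S^{-1}q$, evaluated at noisy distances, has mean $q(\mathbf d)$.

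As $\varepsilon_0\to0$, $S$ tends to the identity uniformly over the noise laws. Denote the two rounds of measurements by $\mathbf d'$ and $\mathbf d''$. For small $\varepsilon_0$, both $q(\mathbf d')$ and $\widehat q(\mathbf d'')$ are always within $\eta_0$ of $q(\mathbf d)$ in the 1-norm.

*The rule.* Accept a set of $n$ mutually neighboring neighbors if the entries of $q(\mathbf d')$ are at least $3\eta_0$ and sum to at most $3/4$. Using only the first round, choose an accepted set, with priority to sets containing a beacon. Give it the weights $\widehat q(\mathbf d'')$. If no set is accepted, use zero weights.

The weights of the chosen set are at least $\eta_0$ and sum to at most $3/4+2\eta_0\le1$, so B0 holds. Given the configuration and the first round, their mean is $q(\mathbf d)$, and Eq. (9) gives the required moment identity. Every set sufficiently close to the pattern is accepted, which gives B2. ∎

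Exact ranges are a special case of Lemma 7, and then $\sigma_w=0$.

## VI. How many beacons does noise require?

The following lower bound uses neither B2 nor any regularity of the beacon placement. The rule may even know the entire current configuration.

**Theorem 3.** *Under B0–B1, for every gain and every robot $i$,*
$$
\liminf_{k\to\infty}\mathbb E|\mathbf e_k^i|^2\ge c\sigma^2\Big(\frac1\gamma+\Lambda(N/M)\Big),
$$
*where $c$ depends only on $m,\rho,r$ and $d_{\max}$.*

*Proof.* By Lemma 1, it suffices to bound $U_\infty$. Since $\Pi_t^{ii}\ge(1-\gamma)^t$, we have $U_\infty\ge1/(2\gamma)$. This settles $m=3$.

Let $m=2$ and $t\ge1$, and let $B$ be the disk of radius $3v\sqrt t$ about $Z_0$. As $Z_0$ is uniform, $B$ contains a beacon with probability at most $CtM/N$. This is at most $1/4$ when $t\le c_0N/M$, for a suitable constant $c_0$.

The increments are centered and folding is 1-Lipschitz. Hence $|Z_s-Z_0|^2-v^2s$, stopped at $T$, is a supermartingale. By optional stopping, the token reaches distance $2v\sqrt t$ from $Z_0$ by time $\min(t,T)$ with probability at most $1/4$. If it does not, and $B$ contains no beacon, then $T>t$ and $Z_t\in B$. Consequently,
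$$
\frac12\le\mathbb E\sum_{j\in\Omega}\Pi_t^{ij}\mathbf 1\{Y_t^j\in B\}\le\mathbb P(I_t=I_t'\in\Omega)^{1/2}\,\big(\mathbb E\,\#\{j\in\Omega:Y_t^j\in B\}\big)^{1/2}.
$$
Robots other than $i$ are uniform and independent of $Z_0$, so the last expectation is at most $1+9\pi\rho v^2t$. Therefore $\mathbb P(I_t=I_t'\in\Omega)\ge c/t$ for $1\le t\le c_0N/M$. Summing over $t$, and combining with $U_\infty\ge1/(2\gamma)\ge1/2$, proves the claim. ∎

We can now state the scaling laws.

**Theorem 4.** *Let $N$ be large.*

1. *Let $m=2$ and $\ell^2\le AN/M$ for a fixed $A$. Every rule satisfying B0–B2, run with $\gamma=\min(1-\beta,1/\Lambda(\ell))$, has*
$$
\limsup_{k\to\infty}\mathbb E|\mathbf e_k^i|^2\le C_A(\sigma^2+\sigma_w^2)\big(1+\log^+(N/M)\big).
$$
*Every rule satisfying B0–B1, with any gain and any placement of $M$ beacons, has*
$$
\liminf_{k\to\infty}\mathbb E|\mathbf e_k^i|^2\ge c\sigma^2\big(1+\log^+(N/M)\big).
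$$

2. *Let $m=3$ and $M\ge1$. Every isotropic rule satisfying B0–B2, run with $\gamma=1-\beta$, has*
$$
c\sigma^2\le\liminf_{k\to\infty}\mathbb E|\mathbf e_k^i|^2\le\limsup_{k\to\infty}\mathbb E|\mathbf e_k^i|^2\le C(\sigma^2+\sigma_w^2).
$$

3. *If $M=1$, the rules and gains giving the upper bounds in parts 1 and 2 satisfy*
$$
\mathbb ET\asymp N\Lambda(N),\qquad \mathbb P(T>k)\le2e^{-ck/(N\Lambda(N))}.
$$

*Proof.* In part 1, Eq. (3) gives $\theta\log\ell\le C$. In part 2, $\theta=0$. In both cases $\ell^\theta\le C$ and $H\asymp\Lambda(\ell)$. Theorems 2 and 3 now give parts 1 and 2. If $M=1$, then $\ell\asymp L$, and part 3 follows from Theorem 1 and $L^m=N/\rho$. ∎

For fixed $\sigma>0$ the bounds match in order, because $\sigma_w\le r$. In the plane, a rule in this class can keep the steady-state mean-square error below $\mathcal E$ only if $M\ge Ne^{-C\mathcal E/\sigma^2}$. Conversely, a grid of beacons with fixed spacing keeps the error bounded. In space, one beacon suffices, and further beacons improve the error by at most a constant factor.

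## VII. Remarks

### A. Choice of the gain

Theorem 2 shows a trade-off. A small gain lets odometry drift build up, at a cost $1/\gamma$ that is unavoidable by Theorem 3. A large gain may make the token anisotropic, at a cost of at most $\ell^{2\theta}$. In the plane, $\gamma\asymp1/\log\ell$ removes the second cost and keeps the first within the unavoidable logarithm.

At any fixed gain, the rule of [3] with beacon priority still has error and time constant at most polynomial in $N$. Without noise it converges exponentially in mean square, and hence almost surely. No hypothesis on the spread of information is needed for this motion model.

### B. Scope

We let the region grow at fixed density. The simulations of [3] increase $N$ in a fixed region, which is a different limit.

Theorem 3 concerns memoryless weights that are barycentric in mean. It is not a lower bound for arbitrary estimators, such as centralized filters or schemes that use past geometry [5]. Our analysis also does not cover the biased weights obtained by substituting and normalizing noisy ranges, as proposed in [3].

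### C. Open questions

We have not determined whether a uniformly random choice of simplex is order-optimal at constant gain. For that choice in space, with beacon priority and one beacon, Theorem 2 gives $O(\log N)$ at gain $1/\log N$, whereas an isotropic rule gives $O(1)$. Motion with persistent velocities would need a different argument, since the token's increments are then no longer centered.

## VIII. Conclusions

For robots performing independent reflected random walks at fixed density, we have determined the optimal error scaling of memoryless, conditionally barycentric localization. Whether one beacon is enough under odometry noise depends on the dimension. In space, it gives accuracy independent of the size of the team. In the plane, the error must grow like the logarithm of the number of robots per beacon. With evenly spread beacons and exact ranges, the algorithm of [3], with beacon priority and a tuned self-weight, attains this limit.

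## Appendix: Proof of Lemma 4

*Heat kernel.* Let $\widehat\psi$ be the characteristic function of a step. It is an average over $s\in[0,d_{\max}]$ of $J_0(s|\omega|)$ when $m=2$, and of $\sin(s|\omega|)/(s|\omega|)$ when $m=3$. Hence $\widehat\psi(\omega)=O(|\omega|^{-1/2})$. Also $|\widehat\psi|<1$ away from the origin, and $\widehat\psi(\omega)=1-\nu|\omega|^2/2+o(|\omega|^2)$. It follows that $|\widehat\psi(\omega)|\le(1+|\omega|^2)^{-c}$.

The reflected walk is the folding of a walk on the torus $\mathbb R^m/(2L\mathbb Z)^m$. For $t$ larger than a constant, Fourier inversion shows that its density satisfies
$$
|p_t(x,y)-L^{-m}|\le L^{-m}\sum_{l\in\mathbb Z^m\setminus\{0\}}\big(1+|\pi l/L|^2\big)^{-ct}\le Ct^{-m/2},
$$
where the sum is bounded by comparison with an integral.

Choose $t_*=2^J\asymp L^2$, with $J\ge1$, so that $p_{t_*}\ge L^{-m}/2$. Put $t_0=0$ and $t_j=2^j$ for $1\le j\le J$. For every cell $A$,
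$$
p_{t_j}(x,A)\le q_j:=\min\big(1,\ C|A|2^{-jm/2}\big). \tag{10}
$$
For bounded $j$ this is trivial, since $|A|\ge1$.

*The scale at which a deficit appears.* Fix $t\ge0$ and a cell $A$. Let $\mu=\rho|A|$ and
$$
G_j=\sum_{i\in\Omega}p_{t_j}(Y_{t-t_j}^i,A),\qquad \mu_j=\mu\Big(\frac12-\frac1{4(j+1)}\Big).
$$
Then $G_0$ is the number of robots in $A$ at time $t$, and $G_J\ge\mu/2>\mu_J$ for every configuration. Take $D$ so large that $\rho D^m>4n$. If $A$ contains at most $n$ robots, then $G_0<\mu_0$. In that case, for some $j<J$, the event
$$
\mathcal B_j(A)=\{G_j<\mu_j,\ G_{j+1}\ge\mu_{j+1}\}
$$
occurs.

Given $\mathcal F_{t-t_{j+1}}$, the variable $G_j$ is a sum of independent terms in $[0,q_j]$, with mean $G_{j+1}$. For such a sum with mean $E$, the Chernoff bound gives probability at most $\exp(-(E-x)^2/(2q_jE))$ of falling below $x\le E$. This bound decreases in $E$. By Eq. (10),
$$
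\mathbb P\big(\mathcal B_j(A)\mid\mathcal F_{t-t_{j+1}}\big)\le\epsilon_j:=\exp\Big(-\frac{c\max(D^m,2^{jm/2})}{(j+1)^4}\Big). \tag{11}
$$

*Following the token back.* Suppose that $t<\tau$, $\delta_t\le R_0$, and $t$ is sparse. Then $\mathcal B_j(A)$ occurs for the cell $A$ of $Z_t$ and some $j<J$.

Put $s=t-t_{j+1}\ge-t_*$. The cell $A$ is one of at most $C2^{jm}$ cells within distance $vt_{j+1}$ of $Z_s$, and this list of cells is $\mathcal F_s$-measurable. If $s\ge0$, then also $s<\tau$ and $\delta_s\le R_0+vt_{j+1}$. There are at most $t_{j+1}$ values of $t$ for which $s<0$.

Condition on $\mathcal F_s$, apply Eq. (11) to each listed cell, and sum over $t$ and $j$. The sum in Lemma 4 is at most
$$
C\sum_{j<J}2^{jm}\epsilon_j\big(t_{j+1}+V(R_0+vt_{j+1})\big)\le C\big(1+V(R_0)\big)\sum_{j\ge0}2^{j(m+b+1)}\epsilon_j,
$$
where we used Lemma 2. By Eq. (3), $b$ is bounded by a constant. The last series therefore tends to zero as $D\to\infty$, by dominated convergence. A sufficiently large $D$ proves the lemma. ∎

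## References

[1] U. A. Khan, S. Kar, and J. M. F. Moura, "Distributed sensor localization in random environments using minimal number of anchor nodes," *IEEE Trans. Signal Process.*, 2009. arXiv:0802.3563.

[2] U. A. Khan, S. Kar, and J. M. F. Moura, "DILAND: An algorithm for distributed sensor localization with noisy distance measurements," *IEEE Trans. Signal Process.*, 2010. arXiv:0910.2743.

[3] S. Safavi and U. A. Khan, "An opportunistic linear-convex algorithm for localization in mobile robot networks," *IEEE Trans. Robotics*, 2017. arXiv:1703.06387.

[4] S. Safavi and U. A. Khan, "Asymptotic stability of stochastic LTV systems with applications to distributed dynamic fusion," arXiv:1412.8018.

[5] S. Safavi and U. A. Khan, "Localization in mobile networks via virtual convex hulls," arXiv:1504.01207.

[6] S. Safavi, U. A. Khan, S. Kar, and J. M. F. Moura, "Localization in internets of mobile agents: A linear approach," arXiv:1802.04345.

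[7] P. Barooah and J. P. Hespanha, "Error scaling laws for linear optimal estimation from relative measurements," *IEEE Trans. Inf. Theory*, 2009.

[8] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, 2012.

[9] A. Jadbabaie and A. Olshevsky, "Scaling laws for consensus protocols subject to noise," arXiv:1508.00036.

[10] S. H. Cen, V. Srivastava, and N. E. Leonard, "Robustness and centrality in Markov-switching networks," arXiv:2606.25888.

[11] A. I. Mourikis and S. I. Roumeliotis, "Performance analysis of multirobot cooperative localization," *IEEE Trans. Robotics*, 2006.

[12] J. M. Hammersley, "Harnesses," in *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, 1967.

[13] P. A. Ferrari and L. R. G. Fontes, "Fluctuations of a surface submitted to a random average process," *Electron. J. Probab.*, 1998.

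[14] J. Lamperti, "Criteria for the recurrence or transience of stochastic process. I," *J. Math. Anal. Appl.*, 1960.

[15] Y. Peres, S. Popov, and P. Sousi, "On recurrence and transience of self-interacting random walks," *Bull. Braz. Math. Soc.*, 2013.

[16] H. Kesten and V. Sidoravicius, "The spread of a rumor or infection in a moving population," *Ann. Probab.*, 2005.

[17] B. Seibold, "Minimal positive stencils in meshfree finite difference methods for the Poisson equation," arXiv:0802.2674.

[18] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Commun. Statist. Theory Methods*, 1989.
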